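# Cohort-Guard: The Price of Baseline Safety for Every Subpopulation in Adversarial Bandits With and Without Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is baseline-safe if its total loss exceeds that of a trusted policy by at most a constant. This protects the population in aggregate, but a minority can still be harmed in every round. We ask for the same protection for each of $N$ overlapping groups, and we determine its price.

Our algorithm, **Cohort-Guard**, ensures with high probability that no group ever loses more than $\varepsilon$ to the baseline, while every group has regret $\widetilde O(\sqrt{H(T/\delta+D)})$ against its own best policy. Here $T$ is the horizon, $\delta$ the exploration margin of the baseline, $D$ the total delay, and $H\le N$ the eluder dimension of the family of groups. For every family, we prove a lower bound that matches up to logarithmic factors in $N$ and $T$. If users arrive i.i.d. and losses remain adversarial, the star number replaces $H$, and this is again optimal when delays are short. Together these results classify all families, finite or infinite, by whether safe learning is possible under arbitrary arrivals, only under random arrivals, or not at all.

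## 1 Introduction

A learning system usually replaces something that already works, such as a standard treatment or a production ranking rule. Its operator wants it to learn, and also wants assurance that it will not do noticeably worse than the incumbent.

These wishes are compatible. Even-Dar et al. [2] combined constant regret against a baseline with $\widetilde O(\sqrt T)$ worst-case regret under full information. With bandit feedback this is impossible for a deterministic baseline [4], but Müller et al. [3] achieved it for baselines that play every arm with probability at least $\delta$. Hu, Cai and Vlatakis-Gkaragkounis [1] added delayed feedback. Their Prudent-Banker has regret $\widetilde O(\sqrt{(T+D)/\delta})$ and loses $O(\log D)$ to the baseline in expectation. They name contexts and learned baselines among the next steps.

These guarantees add up the losses of different people. Suppose a new drug helps nine patients in ten and hurts the elderly. A learner that adopts it is baseline-safe, although its harm to the elderly grows linearly. In the clinical settings that motivate safety, one wants the promise to hold for each age group, each hospital and each comorbidity. This leads to our question:

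> ***For which families of overlapping groups can we learn without harming any group, and at what cost in regret?*** $\quad(\star)$

We strengthen the two goals of [1] accordingly.

> **Goal #1: Every group learns.** On its own rounds, each group has $\widetilde O(\sqrt T+\sqrt D)$ regret against the policy that is best for it.
>
> **Goal #2: No group pays.** On its own rounds, and at all times, each group has constant regret against the baseline.

### 1.1 How Overlap Breaks Safety: Three Roadblocks

**A) Credit is not transferable.** A safe learner increases its deviation from the baseline only after it has banked a gain. A gain banked for one group does not cover a loss to another. Multi-group algorithms [5] can include the baseline as an expert, but they bound the harm only by $\widetilde O(\sqrt T)$.

**B) Vetoes multiply.** A user may belong to many groups, and the group with the least credit limits the deviation. One could run a separate learner for each membership pattern, but there may be exponentially many patterns. Even paying once per group is wasteful, since a large family can be as easy as two groups.

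**C) Credit is estimated, and it is reported late.** Each group's gain is seen only through importance weighting. Outstanding feedback is a liability for all groups that contain the user, and their allowances may change before it arrives.

### 1.2 Our Contributions

We give each group a guardian that votes for the baseline, and we relax guardians in *cohorts*. When a user arrives, all of that user's most cautious groups may be promoted together, for a single fee. A later promotion from the same level must involve a group that contains none of the earlier users promoted from that level. Sequences with this property are exactly what the eluder dimension counts.

**Theorem 1.1 (Informal Main Result).** *For every finite family of groups, the optimal regret subject to harming no group is*
$$\widetilde\Theta\Big(\min\big\{T,\ \sqrt{H\,(T/\delta+D)}\big\}\Big).$$
*Under i.i.d. arrivals and delays of order at most $1/\delta$, it is $\widetilde\Theta(\min\{T,\sqrt{\mathfrak s\,T/\delta}\})$, where $\mathfrak s$ is the star number.*

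The table compares the guarantees, omitting logarithmic factors in the regret.

| | Who is protected | Loss to the baseline | Regret |
|---|---|---|---|
| [3], no delays | whole population | $1$, in expectation | $\sqrt T/\delta$ |
| [1] | whole population | $O(\log D)$, in expectation | $\sqrt{(T+D)/\delta}$ |
| This paper | every group | any $\varepsilon>0$, with high probability | $\sqrt{H(T/\delta+D)}$ |

The setting of [1] is the case $H=1$. Our baseline may also depend on the user and may itself learn from delivered feedback. Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries & Problem Setup

**Basic Notation.** There are $A$ arms, and $\Delta_A$ is the simplex over them. Users have contexts in a countable set $\mathcal Z$. A *group* is a subset of $\mathcal Z$. The known family $\mathcal G$ of groups contains $\mathcal Z$ itself. Unless stated otherwise, $N=|\mathcal G|$ is finite. The set $\Pi$ of competing policies is finite, and the horizon is $T\ge2$. For a harm budget $\varepsilon\in(0,1]$ and a failure probability $\rho\in(0,1)$, put
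$$L=\ln(8NT/\rho),\qquad K=\lceil 12L\ln(3LT/\varepsilon)\rceil .$$
The notation $\widetilde O$ hides polylogarithmic factors in $T,N,|\Pi|,1/\varepsilon,1/\rho$.

**The Delayed Protocol.** In round $t$ the environment chooses a context $z_t$, a baseline $x_t^c\in\Delta_A$, advice $\pi_t\in\Delta_A$ for each $\pi\in\Pi$, a loss $\ell_t\in[0,1]^A$, and an integer delay $d_t\ge0$. The learner sees the context, baseline and advice. It chooses $x_t\in\Delta_A$ and plays $A_t\sim x_t$. It receives $(t,A_t,\ell_t(A_t))$ at the end of round $t+d_t$.

The environment may adapt to everything that has happened, except the arms whose feedback is still outstanding. This includes all oblivious adversaries. Arrivals are *i.i.d.* if each $z_t$ is drawn from an unknown law $\mu$, independently of the past, before the environment makes its other choices.

Let $D=\sum_t d_t$ and $\mathfrak d_t=|\{\tau<t:\tau+d_\tau\ge t\}|$. Then $\sum_t\mathfrak d_t\le D$.

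**Assumption 2.1 (Overlap).** For a known $\delta\in(0,1]$, we have $x_t^c(a)\ge\delta\,\pi_t(a)$ for all $t,a,\pi$.

This holds whenever $x_t^c(a)\ge\delta$ for all $a$, which is the assumption in [1, 3].

**Performance Metrics.** The *regret* and the *harm* of group $g$ are
$$\mathcal R_t(g,\pi)=\sum_{\tau\le t:\ z_\tau\in g}\langle\ell_\tau,x_\tau-\pi_\tau\rangle,\qquad \mathcal R_t(g,x^c)=\sum_{\tau\le t:\ z_\tau\in g}\langle\ell_\tau,x_\tau-x^c_\tau\rangle .$$

**Definition 2.1.** Consider sequences of contexts $z^1,\dots,z^m$ and groups $g_1,\dots,g_m\in\mathcal G$ with $z^i\in g_i$ for all $i$.

- The **eluder dimension** $H$ is the supremum of the lengths of such sequences with $z^j\notin g_i$ for all $j<i$.
- The **star number** $\mathfrak s$ is the supremum of the lengths of such sequences with $z^j\notin g_i$ for all $j\ne i$.

These are the combinatorial parameters of [6, 7, 8], centered at the empty set. Always $1\le\mathfrak s\le H\le N$. The $m$ cells of a partition give $\mathfrak s=H=m$. The complements of those cells give $H=2$, however large $m$ is. A chain of $m$ nested groups, such as "older than $a$", gives $H=m$ and $\mathfrak s=1$.

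## 3 The Cohort-Guard Algorithm

Each pair $(g,\pi)$ has an *advocate* that votes for $\pi$ on the rounds of $g$. Each group has a *guardian* that votes for the baseline. Every voter holds capital, which grows when the learner does worse than that voter's recommendation.

### 3.1 Algorithm Description

---

**Algorithm 1: Cohort-Guard$(\eta,w,\varepsilon,\rho)$**

**Input:** a learning rate $\eta\in[1/T,1]$ and a promotion parameter $w\in[1,\infty]$.

**Initialize:** guardian rates $\beta_k=\frac{3L}{\varepsilon}\big(1-\frac1{12L}\big)^k$ for $k\ge0$, levels $k_g=0$, credits $W_g=\varepsilon$, scores $S_{g,\pi}=0$, and total fees $F=0$.

In each round $t$:

**Step 1 (Vote).** Let $G_t=\{g:z_t\in g\}$. The capitals of advocates and guardians are
$$c_{g,\pi}=\frac{\exp(\eta(S_{g,\pi}-F))}{N|\Pi|},\qquad v_g=\exp(2L-\beta_{k_g}W_g).$$
Compute
$$C_t=\sum_{g\in G_t,\,\pi}c_{g,\pi},\qquad y_t=\frac1{C_t}\sum_{g\in G_t,\,\pi}c_{g,\pi}\,\pi_t,\qquad Q_t=\sum_{g\in G_t}\beta_{k_g}v_g,\qquad \alpha_t=\frac{\eta C_t}{\eta C_t+Q_t}.$$

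**Step 2 (Measure the risk).** The level of the round is $\kappa_t=\min_{g\in G_t}k_g$, and its *cohort* is $B_t=\{g\in G_t:k_g=\kappa_t\}$. Let $\mathcal M_t$ be the set of earlier active rounds whose feedback is outstanding. The *exposure* and the *load* are
$$\gamma_t=\max\{\eta,\ \alpha_t\beta_{\kappa_t}\},\qquad \lambda_t=\gamma_t/\delta+\sum_{\tau\in\mathcal M_t}\gamma_\tau .$$

**Step 3 (Act).**

- *Promotion round.* If $\gamma_t>\eta$, then with probability $\min\{1,w\gamma_t^2\}$ play $x_t=x_t^c$, increase $k_g$ by one for all $g\in B_t$, and add $1/\gamma_t$ to $F$.
- *Idle round.* If there is no promotion and $\lambda_t>1/40$, play $x_t=x_t^c$.
- *Active round.* Otherwise play $x_t=\alpha_ty_t+(1-\alpha_t)x_t^c$ and add $10\lambda_t$ to $F$.

**Step 4 (Settle).** When the feedback of an active round $\tau$ arrives, put $a=A_\tau$ and
$$\xi_{\tau,\pi}=\ell_\tau(a)\frac{x_\tau(a)-\pi_\tau(a)}{x_\tau(a)},\qquad \zeta_\tau=\ell_\tau(a)\frac{y_\tau(a)-x^c_\tau(a)}{x_\tau(a)},$$
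$$\hat r_{\tau,\pi}=-\frac1\eta\ln(1-\eta\xi_{\tau,\pi}),\qquad \hat h_\tau=-\frac{\alpha_\tau}{\gamma_\tau}\ln(1-\gamma_\tau\zeta_\tau).$$
For all $g\in G_\tau$, subtract $\hat h_\tau$ from $W_g$ and add $\hat r_{\tau,\pi}$ to each $S_{g,\pi}$. Discard all other feedback.

---

**1. The Vote.** A vote is a rate multiplied by a capital. By the choice of $\alpha_t$,
$$\alpha_tQ_t=(1-\alpha_t)\eta C_t,\qquad\text{and in active rounds}\qquad \eta C_t(x_t-y_t)+Q_t(x_t-x_t^c)=0. \tag{1}$$
So, to first order, a round only moves capital between voters. Guardians start with a very large rate, which keeps the initial deviations small.

**2. Promotions.** A promotion lowers the rates of the cohort and so permits larger deviations. It may also increase the cohort's capital. The advocates pay for this increase through the fee $1/\gamma_t$, which does not depend on the size of the cohort.

**3. Restarts (Unknown $H$ and $D$).** For arbitrary arrivals we take $w=\infty$ and run in stages. Let $\operatorname{clip}$ denote projection onto $[1/T,1]$. A stage with guesses $(\widehat J,\widehat V)$ runs a fresh copy of Algorithm 1 with $\eta=\operatorname{clip}\sqrt{\widehat J/\widehat V}$, budget $\varepsilon/T$, and failure probability $\rho/T$. Write $L',K'$ for the corresponding values of $L,K$.

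Initially $\widehat J=L'+\ln|\Pi|$ and $\widehat V=1$. A stage ends after the first round in which its number of promotions reaches $\widehat J$, or its sum of $1/\delta+\mathfrak d_t$ reaches $\widehat V$. Each guess that was reached is then doubled.

**Remark 3.1.** Each round and each observation take $O(|\Pi|(N+A))$ operations. The algorithm never computes $H$ or $\mathfrak s$.

## 4 Main Results and Analysis

### 4.1 Proof Sketch: One Ledger for All Groups

**1. Capital is conserved.** We count capital as though all outstanding feedback had arrived. The fees cover estimation variance, stale information and promotions. The expected total therefore stays below 2.

**2. Bounded capital gives both goals.** A guardian with bounded capital has positive credit, so its group is safe. An advocate with bounded capital has a score not much above the total fees, so its regret is small when the fees are.

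**3. The family determines the fees.** Under arbitrary arrivals there are at most $H$ promotions from each level. Under random arrivals, the promotions from a level can be summarized by at most $\mathfrak s$ of them, and a compression argument bounds the fees.

### 4.2 Our Algorithmic Guarantees

**Theorem 4.1 (Arbitrary Arrivals).** *Run Cohort-Guard with restarts. With probability at least $1-\rho$, for all $t\le T$, $g\in\mathcal G$ and $\pi\in\Pi$,*
$$\mathcal R_t(g,x^c)\le\varepsilon\qquad\text{and}\qquad \mathcal R_t(g,\pi)\le O\Big(\sqrt{(HK+\ln|\Pi|)\,(T/\delta+D)}\Big).$$

For $\mathcal G=\{\mathcal Z\}$ the regret is $\widetilde O(\sqrt{T/\delta}+\sqrt D)$, so the factor $\delta^{-1/2}$ on the delay term in [1] is avoidable. This is consistent with the $\widetilde\Omega(\sqrt{D/\delta})$ lower bound in [1], which uses unit delays and hence has $D=T$.

**Theorem 4.2 (Random Arrivals).** *Suppose arrivals are i.i.d. and $d_t\le d$ for all $t$. Run Algorithm 1 with $w=1/\delta+d$ and $\eta=\operatorname{clip}\sqrt{(L+\ln|\Pi|)/(wT)}$. With probability at least $1-\rho$, for all $t,g,\pi$, we have $\mathcal R_t(g,x^c)\le\varepsilon$ and*
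$$\mathcal R_t(g,\pi)\le O\Big(\sqrt{\big(K^2(L+\mathfrak s\ln T)\ln T+\ln|\Pi|\big)\,wT}\Big)=\widetilde O\Big(\sqrt{\mathfrak s\,T(1/\delta+d)}\Big).$$
*The bound on the harm holds even if arrivals are not i.i.d.*

### 4.3 Key Lemmas

The lemmas concern one run of Algorithm 1 with arbitrary parameters. They are proved in Appendix B. Write $r_{t,\pi}=\langle\ell_t,x_t-\pi_t\rangle$ and $h_t=\langle\ell_t,x_t-x_t^c\rangle$.

**Lemma 4.1 (One-Round Moments).** *Fix an active round $t$ and a rate $0<\beta\le\gamma_t/\alpha_t$. The estimates of Step 4 are well defined. Take expectations over $A_t\sim x_t$, and put $m_{t,\pi}=\mathbb Ee^{\eta\hat r_{t,\pi}}$ and $n_t(\beta)=\mathbb Ee^{\beta\hat h_t}$. Then:*

*(a) $\mathbb Ee^{\eta(r_{t,\pi}-\hat r_{t,\pi})}\le1$ and $\mathbb Ee^{\beta(h_t-\hat h_t)}\le1$.*

*(b) $m_{t,\pi}$ and $n_t(\beta)$ lie in $[e^{-2\gamma_t},e^{2\gamma_t}]$.*

*(c) There are $\chi_{t,\pi}\ge0$ with $\sum_{g\in G_t,\pi}c_{g,\pi}\chi_{t,\pi}\le C_t/\delta$ such that*
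$$m_{t,\pi}\le1+\eta r_{t,\pi}+2\eta^2\chi_{t,\pi},\qquad n_t(\beta)\le1+\beta h_t+\frac{4\beta\alpha_t\gamma_t}{(1-\alpha_t)\delta}.$$

**Remark 4.1.** If $g\in G_t$, then $\beta_{k_g}\le\beta_{\kappa_t}\le\gamma_t/\alpha_t$. Levels only increase, so all later rates of $g$ satisfy the same bound. This lets us promote a group while its feedback is outstanding.

Define $\widetilde S_{g,\pi}$ and $\widetilde W_g$ like $S_{g,\pi}$ and $W_g$, but using all active rounds so far, whether or not their feedback has arrived. Let $\tilde c_{g,\pi}$ and $\tilde v_g$ be the corresponding capitals. Let $\Phi_t=\sum_{g,\pi}\tilde c_{g,\pi}+\sum_g\tilde v_g$ at the end of round $t$.

**Lemma 4.2 (Conservation of Capital).** *$\mathbb E\,\Phi_t\le2$ for all $t\le T$.*

**Lemma 4.3 (Safety and Regret).** *Let $\mathcal P$ be the set of promotion rounds. With probability at least $1-5\rho/8$, for all $t,g,\pi$, we have $\mathcal R_t(g,x^c)\le\varepsilon$ and*
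$$\mathcal R_t(g,\pi)\le\frac{3L+2\ln|\Pi|}{\eta}+\sum_{\tau\le t,\ \tau\in\mathcal P}\Big(1+\frac1{\gamma_\tau}\Big)+40\sum_{\tau\le t,\ \tau\notin\mathcal P}\lambda_\tau. \tag{2}$$

**Remark 4.2.** So far the family has entered only through $\ln N$. Its structure matters only for the two sums in (2).

**Lemma 4.4 (Fresh Groups).** *In every round $t$, some group contains $z_t$ and contains none of the contexts of earlier promotions from level $\kappa_t$. Moreover, $\gamma_t>\eta$ implies $\kappa_t<K$. Consequently $|\mathcal P|\le HK$.*

For the last lemma, let $w<\infty$. Given the past, $\gamma_t$ is a function $\gamma_t(z)$ of the arriving context. Put
$$u_t(z)=\min\{1,\sqrt w\,\gamma_t(z)\}\cdot\mathbf 1\{\gamma_t(z)>\eta\},$$
so that $u_t(z_t)^2$ is the promotion probability. Write $\mu(f)$ for the mean of $f$ under $\mu$.

**Lemma 4.5 (Exposure under Random Arrivals).** *Suppose arrivals are i.i.d., and let $\Gamma=L+\mathfrak s\ln(T+1)+\mathfrak s+1$. With probability at least $1-\rho/8$,*
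$$\sum_{t=1}^T\mu(u_t)\le K\sqrt{\Gamma\,T\ln(eT)} .$$

### 4.4 Lower Bound: The Price of Protecting Every Group

The lower bound holds for every family. It applies even to algorithms that are safe only in expectation and have a large budget.

**Theorem 4.3 (Lower Bound).** *There is a universal $c>0$ with the following property. Let $\mathcal G$ be any family, finite or infinite. Let $\delta\le1/2$, $\Lambda\ge1$ and $T\ge2^{31}\Lambda^2$. Take two arms, the baseline $(1-\delta,\delta)$, and all delays equal to $d$. Let $\pi$ be the policy that always plays arm 2.*

*(a) If an algorithm has $\mathbb E\,\mathcal R_T(g,x^c)\le\Lambda$ for every $g$ on every oblivious instance, then on some such instance*
$$\mathbb E\,\mathcal R_T(\mathcal Z,\pi)\ge c\min\Big\{T/\Lambda,\ \sqrt{H(T/\delta+dT)}\Big\}.$$

*(b) If it has this property on every instance with i.i.d. arrivals, then on some such instance*
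$$\mathbb E\,\mathcal R_T(\mathcal Z,\pi)\ge c\min\Big\{T/\Lambda,\ \sqrt{\mathfrak s\,T/\delta}\Big\}.$$

With $\rho\le1/T$, our algorithms satisfy the hypothesis with $\Lambda=2$. Since $D=dT$ here, Theorem 4.1 is optimal up to logarithmic factors. So is Theorem 4.2 when $d=O(1/\delta)$.

**Putting the bounds together.** The same two parameters decide which infinite families can be protected.

**Theorem 4.4 (Trichotomy).** *Let $\mathcal G$ be arbitrary. Fix $\delta\le1/2$, a delay bound $d$, and $|\Pi|\ge2$. Among algorithms whose expected harm to every group is at most 2, the minimax expected regret has the following order in $T$.*

| | Arbitrary arrivals | i.i.d. arrivals |
|---|---|---|
| $H<\infty$ | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| $H=\infty,\ \mathfrak s<\infty$ | $\Theta(T)$ | $\widetilde\Theta(\sqrt T)$ |
| $\mathfrak s=\infty$ | $\Theta(T)$ | $\Theta(T)$ |

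For example, suppose users have rational risk scores. The family of all thresholds on the score falls in the second row, and the family of all intervals falls in the third.

**Takeaway.** Giving each of $N$ groups low regret costs only a factor $\sqrt{\ln N}$ [5]. Ensuring that none of them is harmed costs a factor $\sqrt H$, or $\sqrt{\mathfrak s}$ under random arrivals. We leave open the exact dependence on $\ln N$, the optimal cost of long delays under random arrivals, and bounds that scale with a group's own size instead of $T$.

## A Related Work

**Baseline safety.** The closest works are [1, 2, 3]. Recent papers combine baseline protection with adaptation to stochastic losses, for experts [9] and for semi-bandits [10]. All of them protect a single cumulative loss. Our levels descend from the phased aggression of [2].

**Multi-group learning.** Blum and Lykouris [5] obtained low regret on overlapping groups through sleeping experts. Later work made such guarantees oracle-efficient [11, 12]. Raghavan et al. [13] showed that exploration can impose costs on a subgroup. We know of no earlier characterization of the regret attainable under constant harm to each of several overlapping groups.

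**The two dimensions.** The star number and the eluder dimension also govern instance-dependent rates in contextual bandits [14]. Under the names non-redundancy and chain length, they govern unweighted and weighted sparsification of set systems [15].

**Tools.** Voting among sleeping experts, with weights proportional to rate times capital, follows [16, 17, 18]. Our estimates use the logarithmic smoothing of [19], a relative of implicit exploration [20]. Comparing with a run that has all its feedback, and skipping rounds, are standard for delays [21, 22]. The last step of Lemma 4.5 is in the spirit of the surprise lemma of [23]. The covers in Appendix C follow [24, 25]. The new ingredients are the promotion of cohorts, its financing by the advocates, and the two bounds on its total cost.

## B Deferred Proofs

We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever exceeds $b$ with probability at most $1/b$.

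### B.1 Proof of Lemma 4.1 (One-Round Moments)

*Intuition. The logarithm biases each estimate upward by just enough to give one-sided concentration.*

Drop the index $t$ and write $q=x^c$. Sums run over the support of $q$. This set contains the supports of all policies, and $x$ is positive on it because $\alpha<1$. In an active round, $\eta\le\gamma\le\delta/40$.

**Step 1: The raw estimates.** We have $\mathbb E\xi_\pi=r_\pi$, $\xi_\pi\le1$ and $\alpha\,\mathbb E\zeta=h$. Also $|r_\pi|\le1$ and $|h|\le\alpha$.

If $y(a)\ge q(a)$, then $x(a)\ge q(a)\ge\delta y(a)$, so $(y(a)-q(a))/x(a)\le1/\delta$. If $y(a)<q(a)$, then $(q(a)-y(a))/x(a)\le1/(1-\alpha)$. The positive and negative parts of $y-q$ each have mass at most 1. Therefore
$$\zeta\le\frac1\delta,\qquad \mathbb E\zeta_+\le1,\qquad \mathbb E\zeta^2\le\frac1\delta+\frac1{1-\alpha}\le\frac2{(1-\alpha)\delta}.$$
In particular $\eta\xi_\pi\le1/40$ and $\gamma\zeta\le1/40$, so the logarithms are defined.

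Put $\chi_\pi=\sum_a\pi(a)^2/x(a)$. Then $\mathbb E\xi_\pi^2\le\chi_\pi$. Expanding the product shows that $y(a)q(a)\le x(a)\,[\alpha q(a)+(1-\alpha)y(a)]$. Together with Assumption 2.1, this gives
$$\sum_{g\in G,\pi}c_{g,\pi}\chi_\pi\le\frac C\delta\sum_a\frac{y(a)q(a)}{x(a)}\le\frac C\delta .$$

**Step 2: Exponential moments.** Let $\theta=\beta\alpha/\gamma\in(0,1]$. Then
$$e^{\eta\hat r_\pi}=(1-\eta\xi_\pi)^{-1},\qquad e^{\beta\hat h}=(1-\gamma\zeta)^{-\theta}.$$
We use $b^\theta\le1+\theta(b-1)$ for $b>0$.

For (a), $\mathbb Ee^{-\eta\hat r_\pi}=1-\eta r_\pi\le e^{-\eta r_\pi}$. Likewise $\mathbb Ee^{-\beta\hat h}\le1-\theta\gamma\,\mathbb E\zeta=1-\beta h\le e^{-\beta h}$.

For (c), note that $b/(1-b)\le b+2b^2$ when $b\le1/2$. This gives the bound on $m_\pi$. It also gives
$$n(\beta)\le1+\theta\,\mathbb E\frac{\gamma\zeta}{1-\gamma\zeta}\le1+\beta h+2\beta\alpha\gamma\,\mathbb E\zeta^2,$$
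and Step 1 completes the bound.

For (b), $m_\pi\le1/(1-\eta)\le e^{2\gamma}$. The first inequality of the last display gives $n(\beta)\le1+2\gamma\,\mathbb E\zeta_+\le e^{2\gamma}$. Finally, $\hat r_\pi\ge\xi_\pi$ and $\hat h\ge\alpha\zeta$. By Jensen's inequality, $m_\pi\ge e^{\eta r_\pi}\ge e^{-\gamma}$ and $n(\beta)\ge e^{\beta h}\ge e^{-\gamma}$. ∎

### B.2 Proof of Lemma 4.2 (Conservation of Capital)

*Intuition. On average, outstanding feedback changes each capital by a factor close to one. The cancellation in (1) therefore survives, up to an error that the fee covers.*

Initially $\Phi_0=1+Ne^{-L}$. Deliveries and idle rounds do not change $\Phi$. Each $\Phi_t$ is bounded, since $\eta\xi$ and $\gamma\zeta$ never exceed $1/40$.

**Step 1: Averaging over outstanding actions.** Let $\mathcal F_t$ be generated by the environment's choices and the promotion coins in rounds up to $t$, together with the arms $A_\tau$ for which $\tau+d_\tau<t$.

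Neither the learner nor the environment uses $A_\tau$ before its feedback arrives. We may therefore postpone drawing it until then. Hence, given $\mathcal F_t$, the arms $A_\tau$ for $\tau\in\mathcal M_t\cup\{t\}$ are independent, with laws $x_\tau$.

Let $c_{g,\pi}$, $v_g$ and $k_g$ have their values from Step 1 of round $t$. Given $\mathcal F_t$, the terms of $\Phi_{t-1}$ have means $c_{g,\pi}M_{g,\pi}$ and $v_gM_g$, where
$$M_{g,\pi}=\prod_{\tau\in\mathcal M_t:\ g\in G_\tau}m_{\tau,\pi},\qquad M_g=\prod_{\tau\in\mathcal M_t:\ g\in G_\tau}n_\tau(\beta_{k_g}).$$

Put $\omega=\sum_{\tau\in\mathcal M_t}\gamma_\tau$. If $\tau$ is the last element of $\mathcal M_t$, then $\mathcal M_t\subseteq\mathcal M_\tau\cup\{\tau\}$, so $\omega\le\lambda_\tau\le1/40$. By Lemma 4.1(b) and Remark 4.1, each product $M$ lies in $[e^{-2\omega},e^{2\omega}]$. Thus
$$0.95\le M\le1.06,\qquad |M-1|\le3\omega. \tag{3}$$

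**Step 2: Promotion rounds.** Here $\gamma_t=\alpha_t\beta_{\kappa_t}>\eta$. By (1),
$$\sum_{g\in B_t}v_g\le\frac{Q_t}{\beta_{\kappa_t}}\le\frac{\eta}{\gamma_t}C_t .$$
Let $p=1/(12L)$. Promotion replaces $\tilde v_g$ by
$$\tilde v_g^{\,1-p}e^{2Lp}=e^{1/4}\,\tilde v_g^{\,1-p}(e^{-L})^p\le e^{1/4}(\tilde v_g+e^{-L}).$$
The fee multiplies each advocate's capital by $e^{-\eta/\gamma_t}\le1-\eta/(2\gamma_t)$. By (3),
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_t]\le\Big(1.06\,(e^{1/4}-1)-\frac{0.95}2\Big)\frac{\eta C_t}{\gamma_t}+e^{1/4}Ne^{-L}\le2Ne^{-L}.$$

**Step 3: Active rounds.** All sums in this step run over $g\in G_t$, and over $\pi$ where it appears. Before the fee is applied, the conditional expected change in $\Phi$ is
$$\sum c_{g,\pi}M_{g,\pi}(m_{t,\pi}-1)+\sum v_gM_g\big(n_t(\beta_{k_g})-1\big).$$
Apply Lemma 4.1(c). The first-order terms are
$$\sum\eta c_{g,\pi}M_{g,\pi}r_{t,\pi}+\sum\beta_{k_g}v_gM_gh_t .$$
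By (1), they would sum to zero if every $M$ were 1. By (3), they therefore sum to at most $3\omega(\eta C_t+\alpha_tQ_t)\le6\eta C_t\omega$.

The second-order terms sum to at most
$$1.06\Big(\frac{2\eta^2C_t}\delta+\frac{4\gamma_t}\delta\cdot\frac{\alpha_tQ_t}{1-\alpha_t}\Big)\le7\eta C_t\frac{\gamma_t}\delta .$$
So the change before the fee is at most $7\eta C_t\lambda_t$.

At that point the advocates hold conditional expected capital at least $0.95^2C_t$. The fee multiplies it by $e^{-10\eta\lambda_t}$, where $10\eta\lambda_t\le1/160$. This removes at least $0.9\cdot0.99\cdot10\,\eta C_t\lambda_t>7\eta C_t\lambda_t$. The net conditional change is nonpositive.

**Conclusion.** Summing over rounds, $\mathbb E\Phi_t\le1+(2T+1)Ne^{-L}\le2$. ∎

### B.3 Proof of Lemma 4.3 (Safety and Regret)

*Intuition. Bounded capital leaves each guardian a reserve of credit, and this reserve covers the estimation error.*

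**Step 1: The good event.** By Lemma 4.2, Markov's inequality and a union bound, $\Phi_t\le e^L$ for all $t$, except with probability $2Te^{-L}\le\rho/4$.

Now use the natural filtration, in which $A_\tau$ is drawn in round $\tau$. Fix $g$ and $k\in\{0,\dots,T\}$. Sum $h_\tau-\hat h_\tau$ over the active rounds of $g$ in which its level is at most $k$. By Lemma 4.1(a) and Remark 4.1, the exponential of $\beta_k$ times this running sum is a supermartingale. Except with probability $N(T+1)e^{-L}\le\rho/4$, all these sums stay at most $L/\beta_k$.

Similarly, sum $r_{\tau,\pi}-\hat r_{\tau,\pi}$ over the active rounds of $g$. Except with probability $Ne^{-L}\le\rho/8$, all these sums stay at most $(L+\ln|\Pi|)/\eta$. We work on the intersection of the three events.

**Step 2: Safety.** Let $k$ be the level of $g$ after round $t$. Since $\tilde v_g\le e^L$, we have $\widetilde W_g\ge L/\beta_k$. Only active rounds cause harm, and the estimates $\hat h_\tau$ over the active rounds of $g$ sum to $\varepsilon-\widetilde W_g$. Hence
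$$\mathcal R_t(g,x^c)\le\varepsilon-\widetilde W_g+L/\beta_k\le\varepsilon .$$

**Step 3: Regret.** Since $\tilde c_{g,\pi}\le e^L$ and $\ln N\le L$, we have $\widetilde S_{g,\pi}\le F+(2L+\ln|\Pi|)/\eta$. So the regret on active rounds is at most $F+(3L+2\ln|\Pi|)/\eta$. A promotion round adds at most 1, and an idle round adds at most $1<40\lambda_\tau$. Substituting the fees into $F$ gives (2). ∎

### B.4 Proof of Lemma 4.4 (Fresh Groups)

*Intuition. A promotion clears its level of every group that contains the current user.*

After a promotion from level $k$ in round $\tau$, every member of $G_\tau$ has level greater than $k$, and this remains true afterward. A group in $B_t$ has level $\kappa_t$. It therefore contains no context of an earlier promotion from that level, which proves the first claim.

It follows that the contexts of the promotions from any one level form a sequence as in the definition of $H$. So there are at most $H$ of them.

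If $\gamma_t>\eta$, then $1/T\le\eta<\beta_{\kappa_t}\le(3L/\varepsilon)e^{-\kappa_t/(12L)}$, so $\kappa_t<K$. Promotions thus occur from at most $K$ levels. ∎

### B.5 Proof of Lemma 4.5 (Exposure under Random Arrivals)

*Intuition. A region that has escaped promotion cannot have accumulated much promotion probability. Each such region is described by at most $\mathfrak s$ past users.*

Fix a level $k<\min\{K,T\}$; by Lemma 4.4 and $\kappa_t<t$, no other level contributes. Let $u_{t,k}(z)=u_t(z)$ if the arrival of $z$ would give $\kappa_t=k$, and let $u_{t,k}(z)=0$ otherwise.

For a set $I$ of rounds, let $U(I)$ be the union of the groups that contain no $z_\tau$ with $\tau\in I$. Let $I_t$ be the set of promotions from level $k$ before round $t$, and put $U_t=U(I_t)$. The sets $U_t$ decrease with $t$. Lemma 4.4 holds whichever context arrives, so $u_{t,k}$ vanishes outside $U_t$.

**Step 1: Compression.** Choose a minimal $I\subseteq I_t$ whose contexts meet the same groups as the contexts of $I_t$. Then $U(I)=U_t$. By minimality, for each $\tau\in I$ some group contains $z_\tau$ and no $z_{\tau'}$ with $\tau'\in I\setminus\{\tau\}$. Hence $|I|\le\mathfrak s$.

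**Step 2: Unpromoted regions accumulate little probability.** Fix a deterministic set $I$ with $|I|\le\mathfrak s$, and condition on its contexts. Then $U(I)$ is fixed, and the other contexts remain i.i.d.

Call a round $\tau\notin I$ a *hit* if it is a promotion from level $k$ with $z_\tau\in U(I)$. Given the past, a hit has probability $p_\tau=\mu(u_{\tau,k}^2\mathbf 1_{U(I)})$. Since $(1-p)e^p\le1$, the process
$$\mathbf 1\{\text{no hit up to round }t\}\cdot\exp\Big(\sum_{\tau\le t,\ \tau\notin I}p_\tau\Big)$$
is a supermartingale. There are at most $T(T+1)^{\mathfrak s}$ pairs $(k,I)$. Except with probability $Te^{-L}\le\rho/8$, all these processes stay at most $e^L(T+1)^{\mathfrak s}$.

Apply this at time $t-1$ to the set $I$ from Step 1. No hit has occurred, because $U_t$ contains no context from $I_t$. The rounds in $I\cup\{t\}$ contribute at most 1 each. Thus, for all $t$,
$$\sum_{\tau\le t}\mu\big(u_{\tau,k}^2\mathbf 1_{U_t}\big)\le\Gamma. \tag{4}$$

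**Step 3: Summation.** Let $t^*(z)$ be the last $t\le T$ with $z\in U_t$. Summing (4) over $t$ gives
$$\sum_z\mu(z)\sum_{\tau\le t^*(z)}\big(t^*(z)-\tau+1\big)\,u_{\tau,k}(z)^2\le\Gamma T .$$
For every $z$, we have $\sum_{\tau\le t^*(z)}(t^*(z)-\tau+1)^{-1}\le\ln(eT)$, and $u_{\tau,k}(z)=0$ for $\tau>t^*(z)$. The Cauchy–Schwarz inequality yields $\sum_\tau\mu(u_{\tau,k})\le\sqrt{\Gamma T\ln(eT)}$. Summing over the levels completes the proof. ∎

### B.6 Proof of Theorem 4.1 (Arbitrary Arrivals)

There are at most $T$ stages. Apply Lemma 4.3 to each, conditionally on its start. With probability at least $1-\rho$, its conclusions hold in all stages. The harm is then at most $T\cdot\varepsilon/T=\varepsilon$.

Consider one stage. Since $w=\infty$, every round without a promotion has $\gamma_t=\eta$, and hence $\lambda_t\le\eta(1/\delta+\mathfrak d_t)$. Each promotion contributes at most $2/\eta$ to (2). Before the last round of the stage, neither guess has been reached, and the last round costs at most 1. Recall that $\widehat J\ge L'+\ln|\Pi|$. If $\eta$ was not clipped, the regret of the stage is at all times at most
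$$\frac{5\widehat J}\eta+40\eta\widehat V+1\le46\sqrt{\widehat J\widehat V}.$$

The same bound holds when $\eta$ was clipped. If $\sqrt{\widehat J/\widehat V}>1$, the stage has at most $\widehat V+1\le2\sqrt{\widehat J\widehat V}$ rounds. If $\sqrt{\widehat J/\widehat V}<1/T$, then $\sqrt{\widehat J\widehat V}\ge T$.

The product $\widehat J\widehat V$ at least doubles between stages, so the total is within a constant factor of the last stage's bound. A guess is doubled only after it is reached. By Lemma 4.4,
$$\widehat J\le\max\{L'+\ln|\Pi|,\ 2HK'\},\qquad \widehat V\le2(T/\delta+D).$$
Finally, $L'\le K'=O(K)$. ∎

### B.7 Proof of Theorem 4.2 (Random Arrivals)

Safety follows from Lemma 4.3. If $\eta$ was clipped, then $\sqrt{(L+\ln|\Pi|)wT}\ge T$ and the regret bound is trivial. Assume it was not.

An active round belongs to at most $d$ of the sets $\mathcal M_t$. Hence $\sum_{t\notin\mathcal P}\lambda_t\le w\sum_{t\notin\mathcal P}\gamma_t$. By (2), every regret is at most
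$$\frac{3L+2\ln|\Pi|}\eta+40\eta wT+\sum_{t=1}^TX_t,\qquad X_t=\begin{cases}1+1/\gamma_t,&t\in\mathcal P,\\ 40w\gamma_t,&t\notin\mathcal P,\ \gamma_t>\eta,\\ 0,&\gamma_t=\eta.\end{cases}$$
The first two terms are $O(\sqrt{(L+\ln|\Pi|)wT})$.

Write $u=u_t(z_t)$. If $0<u<1$, the mean of $X_t$ over the promotion coin is at most
$$u^2\big(1+\sqrt w/u\big)+40\sqrt w\,u\le42\sqrt w\,u .$$
If $u=1$, promotion is certain and $X_t\le2\sqrt w$. If $u=0$, then $X_t=0$. So the mean of $X_t$ given the past is at most $42\sqrt w\,\mu(u_t)$.

Also $X_t\le b:=40\sqrt{wT}$. Indeed, $1+1/\eta\le2\sqrt{wT}$, and the second case of the definition requires $w\gamma_t^2<1$.

For $X\in[0,b]$ we have $\mathbb Ee^{X/b}\le e^{2\mathbb EX/b}$. By Ville's inequality, except with probability $e^{-L}\le\rho/8$,
$$\sum_tX_t\le84\sqrt w\sum_t\mu(u_t)+bL .$$
Lemma 4.5 and $L\le K$ now give the stated bound. The failure probabilities sum to at most $7\rho/8$. ∎

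## C Infinite Families

*Intuition. A group can be named by the rounds on which a fixed online predictor gets its membership wrong.*

We prove the upper bounds of Theorem 4.4. Its lower bounds follow from Theorem 4.3 with $\Lambda=2$.

**Step 1: Predicting membership.** We construct a deterministic predictor that sees earlier contexts with their membership bits, and makes at most $M$ mistakes on every $g\in\mathcal G$.

If $H<\infty$, predict 1 exactly when some group contains $z_t$ and none of the earlier contexts whose bit is 0. On a true group this errs only in rounds whose bit is 0. Those contexts form a sequence as in the definition of $H$, so $M=H$ suffices.

Now suppose $\mathfrak s<\infty$ and arrivals are i.i.d. In rounds $2^j<t\le2^{j+1}$, predict with a fixed choice of a group consistent with the first $2^j$ bits. Predict 1 in round 1, and whenever no such group exists.

Condition on the multiset of the first $2^{j+1}\le2T$ contexts, drawing extra ones if needed. A shattered set is a star, so the VC dimension is at most $\mathfrak s$. By Sauer's lemma, the groups have at most $(2T+1)^{\mathfrak s}$ membership patterns on these points. A fixed set of at least $m$ points lies entirely in the second half with probability at most $2^{-m}$. Take
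$$m=\lceil2\mathfrak s\log_2(2T+1)+\log_2(T/\rho)\rceil .$$
Except with probability $\rho$, for every $j$, any two groups that agree on the first half differ at fewer than $m$ points. So $M=1+m\lceil\log_2T\rceil$ suffices.

**Step 2: Finitely many labels.** For each set $I$ of at most $M$ rounds, define bits $b_I(t)$ recursively. Feed $(z_\tau,b_I(\tau))_{\tau<t}$ to the predictor, take its prediction at $z_t$, and flip it if $t\in I$.

Put the label $I$ in $G_t$ if $b_I(t)=1$ and $(b_I(\tau))_{\tau\le t}$ is the membership pattern of some group. Add one label that belongs to every $G_t$. There are $N\le(T+1)^M+1$ labels, with two properties:

1. When the mistake bound holds, every group has exactly the same rounds as some label, namely its set of mistakes.
2. Every label in $G_t$ has the same membership as some group in rounds $1,\dots,t$.

**Step 3: Conclusion.** Run Cohort-Guard on the labels. Lemmas 4.1–4.3 use only that $G_t$ is a nonempty set of labels determined by $z_1,\dots,z_t$. By property 2, Lemma 4.4 still produces a group of $\mathcal G$. So Lemmas 4.4 and 4.5 hold with the $H$ and $\mathfrak s$ of $\mathcal G$, and Theorems 4.1 and 4.2 apply to the labels. By property 1, their guarantees pass to all groups.

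Take $\varepsilon=1$ and $\rho=1/(2T)$. The total failure probability is at most $1/T$, so the expected harm is at most 2. Since $L$ and $K$ are at most $M$ times polylogarithmic factors in $T$ and $M$, the regret is, up to such factors,
$$\sqrt{(H^2+\ln|\Pi|)(T/\delta+D)}\qquad\text{and}\qquad\sqrt{(\mathfrak s^3+\ln|\Pi|)\,T(1/\delta+d)}$$
in the two cases. This construction is not computationally efficient. ∎

## D Lower Bound

*Intuition. Arm 2 is slightly better for everyone. But for each of $m$ groups in turn, the learner has no credit and cannot rule out that arm 2 is slightly worse. The test for a single group is the two-environment argument of [1, 3].*

We prove Theorem 4.3. Let $m$ be the smaller of $\lfloor T/(2^{31}\Lambda^2)\rfloor$ and the relevant dimension, which is $H$ in part (a) and $\mathfrak s$ in part (b). Take $z^1,\dots,z^m$ and $g_1,\dots,g_m$ from Definition 2.1.

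Arm 1 always has loss $1/2$, and the losses of arm 2 will be random. The safety hypothesis extends to random instances by averaging. Averaging also turns a hard random loss table into a deterministic one.

### D.1 Arbitrary Arrivals

**Step 1: The instances.** Put
$$n=\lfloor T/m\rfloor\ge2^{30}\Lambda^2,\qquad \bar w=\max\{1/\delta,\ d+1\},\qquad \Delta=2^{-12}\min\big\{1/\Lambda,\ \sqrt{\bar w/n}\big\}.$$
Then $\Lambda/\Delta\le n/8$.

Block $j\le m$ consists of $n$ consecutive rounds with context $z^j$. In any leftover rounds, both arms have loss $1/2$. Split each block into batches of $d+1$ rounds, the last possibly shorter. The loss of arm 2 is a Bernoulli variable that is constant within each batch and independent across batches.

Under $P$, all these variables have mean $1/2-\Delta$. The instance $P_j$ agrees with $P$ before block $j$, uses mean $1/2+\Delta$ in block $j$, and gives both arms loss $1/2$ afterward. Because of the delay, the decisions in a batch are independent of that batch's loss.

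**Step 2: Safety limits the pulls.** Let $Y_j$ count the pulls of arm 2 in block $j$. The group $g_j$ contains no context from an earlier block. Its expected harm under $P_j$ is therefore $\Delta(\mathbb E_{P_j}Y_j-\delta n)$. This is at most $\Lambda$, so
$$\mathbb E_{P_j}Y_j\le\delta n+\Lambda/\Delta\le5n/8. \tag{5}$$

**Step 3: The instances are hard to distinguish.** Consider the transcript up to the last action of block $j$. It reveals the losses of at most $\min\{Y_j,\ n/(d+1)\}$ batches of that block. By (5), this number has mean at most $n/\bar w+\Lambda/\Delta$ under $P_j$.

Each newly revealed batch contributes $\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)\le16\Delta^2$ to the divergence. By the chain rule, the laws of the transcript satisfy
$$\mathrm{KL}(P_j\,\|\,P)\le16\Delta^2\big(n/\bar w+\Lambda/\Delta\big)\le2^{-7}. \tag{6}$$
By Pinsker's inequality, their total variation distance is at most $1/16$. Since $Y_j\le n$, we get $\mathbb E_PY_j\le3n/4$.

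**Step 4: Conclusion.** Under $P$, the expected regret against arm 2 is at least
$$\frac{\Delta mn}4\ge\frac{\Delta T}8\ge2^{-15}\min\big\{T/\Lambda,\ \sqrt{m\bar wT}\big\}.$$
If $m=H$, the claim follows from $\bar w\ge(1/\delta+d)/2$. Otherwise $m\ge T/(2^{32}\Lambda^2)$, so $\sqrt{m\bar wT}\ge2^{-16}T/\Lambda$, and the claim follows again. ∎

### D.2 Random Arrivals

Let $\mu$ be uniform on the star $z^1,\dots,z^m$. Put $n=T/m$ and $\bar w=1/\delta$, and define $\Delta$ as before. Given the contexts, the losses of arm 2 are independent Bernoulli variables. Under $P$ they have mean $1/2-\Delta$. Under $P_j$ the mean is changed to $1/2+\Delta$ on rounds with context $z^j$.

Let $T_j$ count those rounds, and let $Y_j\le T_j$ count the pulls of arm 2 in them. The group $g_j$ contains only $z^j$ among the star points, and $\mathbb ET_j=n$. So (5) holds again. The divergence of the full transcripts is at most $16\Delta^2\,\mathbb E_{P_j}Y_j$, so (6) holds as well.

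The context sequence has the same law under $P$ and $P_j$. Apply Pinsker's inequality conditionally on it, and then the Cauchy–Schwarz inequality. Since $\mathbb ET_j^2\le n^2+n\le2n^2$,
$$\mathbb E_PY_j-\mathbb E_{P_j}Y_j\le\sqrt{\mathbb ET_j^2}\ \sqrt{\mathrm{KL}(P_j\,\|\,P)/2}\le n/8 .$$
Thus $\mathbb E_PY_j\le3n/4$ for every $j$, and the expected regret under $P$ is at least $\Delta mn/4$. Step 4 of Section D.1, with $\mathfrak s$ in place of $H$ and $\bar w=1/\delta$, completes the proof. ∎
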